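# The Sup-Norm Barrier for Stationary Black-Box Asynchronous Algorithms with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Totally asynchronous fixed point iterations converge for weighted sup-norm contractions. Bertsekas' policy iteration algorithm for minimax problems shows that auxiliary variables can turn a nonconvergent method into such a contraction. We establish limits on this device. We allow any finite number of processors and variables, and any semialgebraic update rules that use only values of the operator's components and have a rest state at the solution. We ask for error bounds that, like the classical ones, are uniform over the weights of the norm.

For every $\rho>1$ and $\alpha\in(0,1)$ we construct dependency graphs of bounded degree on $n$ states. For operators on these graphs with Lipschitz constant $\rho$ in a weighted sup-norm and modulus $\alpha$ in the corresponding Euclidean norm, no such algorithm has an error bound tending to zero unless some update handles $\Omega(n)$ numbers. Thus the Chazan–Miranker threshold $\rho=1$ applies to this whole class of algorithms.

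For monotone contractions of modulus $\rho<1$, which are the Bellman operators of abstract minimax problems, we determine the best rate on similar graphs of sufficiently large degree $d$. If updates handle $k$ numbers, with $2d\le k\le n/(9d^3)$, it is $\rho^{\Theta(\log_d k)}$ per epoch, and multistep lookahead attains it. We also prove a converse of the asynchronous convergence theorem for continuous iterations on compact boxes that tolerate vanishing errors.

## 1. INTRODUCTION

This paper concerns the role of the sup-norm in distributed asynchronous dynamic programming (DP). Its starting point is the policy iteration (PI) algorithm of Bertsekas [Ber21] for minimax problems. The natural PI method for such problems [PoA69] may oscillate, as may asynchronous single-player PI [WiB93]. Building on [BeY10], the algorithm of [Ber21] stores a second function for each player. On the enlarged space it becomes a sup-norm contraction whose fixed point does not depend on the policies, so it converges under arbitrary delays.

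That construction assumes that the problem itself is a sup-norm contraction, and it inherits the problem's modulus. Since auxiliary variables can repair a divergent method, it is natural to ask whether they can do more. Can they handle a contraction in another norm, such as the Euclidean one? Can they improve on the modulus, as Newton-like methods aim to do? We answer both questions for a broad class of algorithms.

There are $n$ states, and each state $i$ has a set of *inputs* $N(i)\subset\{1,\dots,n\}$. These sets form the *dependency graph*. An *operator* is a mapping $T:\mathbb R^n\to\mathbb R^n$ of the form
$$(TJ)_i=T_i(J_{N(i)}).$$
For a vector $\xi$ of positive weights we use the norms
$$\|J\|_{\infty,\xi}=\max_i\frac{|J_i|}{\xi_i},\qquad \|J\|_{2,\xi}=\Big(\sum_i\frac{J_i^2}{\xi_i^2}\Big)^{1/2}.$$
We study two classes of operators.

- For $0<\rho<1$, the class $\mathcal M_\xi(\rho)$ consists of the monotone operators with Lipschitz constant at most $\rho$ in $\|\cdot\|_{\infty,\xi}$.
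- For $\rho>1>\alpha>0$, the class $\mathcal E_\xi(\rho,\alpha)$ consists of the operators with Lipschitz constant at most $\rho$ in $\|\cdot\|_{\infty,\xi}$ and at most $\alpha$ in $\|\cdot\|_{2,\xi}$.

Their unions over $\xi$ are denoted by $\mathcal M(\rho)$ and $\mathcal E(\rho,\alpha)$. Each such operator has a unique fixed point $J^*$. When $\rho$ is near 1 and $\alpha$ is small, the second class barely violates the sup-norm assumption, and synchronous iteration solves it very quickly.

**Example 1.1 (Minimax Problems).** Consider the operator $(TJ)_i=\inf_u\sup_v H(i,u,v,J)$ of a finite-state problem that satisfies the contraction and monotonicity assumptions of [Ber21] with modulus $\rho$. It belongs to $\mathcal M_\xi(\rho)$. Conversely, by a standard representation (cf. [Kol92]), every $T\in\mathcal M_\xi(\rho)$ has this form:
$$T_i(w)=\min_u\max_v\Big[T_i(u)+\sum_{j\in N(i)}v_j(w_j-u_j)\Big],$$
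where $v\ge0$ and $\sum_jv_j\xi_j\le\rho\xi_i$. Indeed, the inner maximum is at least $T_i(w)$ by monotonicity and contraction, with equality at $u=w$.

### *Asynchronous Executions*

There is a finite set of processors. Processor $p$ owns a block of variables $y_p$ and has one or more *rules* for updating it. An *execution* starts from a finite list of states $y(t)$, $t\le0$, called the *history*. At each time $t\ge0$, one processor applies one of its rules to possibly outdated blocks $y_q(\tau_q(t))$, with $\tau_q(t)\le t$, and overwrites its own block. We assume *total asynchronism* in the sense of [BeT89]: every rule is applied infinitely often, and $\tau_q(t)\to\infty$.

We say that *$K$ epochs have elapsed* at time $t$ if there are times
$$0=t_0\le s_1\le t_1\le\dots\le t_{K-1}\le s_K\le t$$
with two properties. Every rule is applied in each interval $[t_{m-1},s_m)$, and for $1\le m<K$, all updates from time $t_m$ on read values from time $s_m$ or later. For example, the asynchronous iteration $J_i:=(TJ)_i$ with $T\in\mathcal M_\xi(\rho)$ gains a factor $\rho$ per epoch. It does so for every $\xi$, and without knowing $\xi$.

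In Section 2 we review earlier necessity results, all of which concern a given iteration, and we prove a nonlinear one. In Section 3 we state our main result, a lower bound for all semialgebraic black-box algorithms with rest states, in the worst case over the weights. Section 4 contains its proof.

## 2. RELATIONS TO THE ASYNCHRONOUS CONVERGENCE THEOREM

Chazan and Miranker [ChM69] showed that the linear iteration $J:=AJ+b$ converges totally asynchronously if and only if it is a weighted sup-norm contraction. Sufficiency was extended to nonlinear mappings by Baudet [Bau78] and El Tarazi [ElT82], and to mappings that admit nested boxes by Bertsekas [Ber83]; see also [FeJ23]. Converses are known for finite domains (Üresin and Dubois [UrD90], Gurney [Gur17]), and in terms of Lyapunov functions for operators applied in arbitrary order (Tsitsiklis [Tsi87]).

We first record a converse for continuous parameter-dependent mappings, such as the policy-dependent ones of [Ber21]. Let $X\subset\mathbb R^n$ be a product of compact intervals, let $\Theta$ be a compact metric space, and let $F:\Theta\times X\to X$ be continuous. Processor $i$ executes
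$$x_i(t+1)=F_i\big(\theta_t,x_1(\tau_1(t)),\dots,x_n(\tau_n(t))\big)+e_t,$$
where $\theta_t\in\Theta$ is arbitrary and the error $e_t$ keeps the iterate in $X$. A *box* is a product of nonempty compact sets. For a box $B\subset X$ we write $\hat F(B)=\prod_iF_i(\Theta\times B)$.

**Proposition 2.1: (Converse for a Given Iteration)** For $x^*\in X$, the following are equivalent.

(i) Every execution with $e_t\to0$ converges to $x^*$.

(ii) Every box with $\hat F(B)=B$ equals $\{x^*\}$.

(iii) There are continuous strictly increasing functions $\phi_i$, with $\phi_i(x_i^*)=0$, such that
$$\max_i\big|\phi_i(F_i(\theta,x))\big|\le\tfrac12\max_i|\phi_i(x_i)|\qquad\text{for all }\theta\in\Theta,\ x\in X.$$

**Proof:** Assume (i), and let $\hat F(B)=B$. Choose finite $1/m$-nets $B_i^m\subset B_i$. In stage 1 write all points of the nets $B_i^1$, using arbitrary errors. In stage $m+1$ write each $w\in B_i^{m+1}$ as follows. Express $w$ as $F_i(\theta,x)$ with $x\in B$, read the points of stage $m$ nearest to the components of $x$, and let the error make up the difference. The errors tend to zero by uniform continuity, and every point of $B_i$ is a limit point of $x_i(t)$. Hence $B=\{x^*\}$.

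Assume (ii). By compactness, the intersection of the boxes $\hat F^m(X)$ is fixed by $\hat F$. Thus $F(\theta,x^*)=x^*$ for all $\theta$, and $\hat F$ maps products of intervals containing $x^*$ to sets of the same kind. Write $B^{+r}$ for the closed sup-norm $r$-neighborhood of $B$ in $\mathbb R^n$. Starting from $C_0=X$, define
$$D_{2m}=C_m^{+2^{-m}},\qquad D_{2m+1}=C_m^{+(3/4)2^{-m}},\qquad C_{m+1}=\hat F(D_{2m}\cap X).$$
By induction the $C_m$ decrease, each $D_{j+1}$ lies in the interior of $D_j$, and $\hat F(D_j\cap X)\subset D_{j+2}$. The intersection of the $D_j$ is fixed by $\hat F$, so it is $\{x^*\}$.

Let $\phi_i$ equal $-2^{-j}$ and $2^{-j}$ at the two endpoints of the $i$th side of $D_j$, and interpolate linearly. Put $\Phi(x)=\max_i|\phi_i(x_i)|$. If $2^{-j-1}<\Phi(x)\le2^{-j}$, then $\Phi(F(\theta,x))\le2^{-j-2}$. This proves (iii).

Finally, (iii) and uniform continuity give $\limsup_t\Phi(x(t))\le\frac12\limsup_t\Phi(x(t))$ for every execution with vanishing errors. This proves (i). **Q.E.D.**

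The errors in (i) cannot be omitted.

**Example 2.1 (Convergence Without Nested Boxes).** On $X=[0,1]^2$ let
$$F_1(x)=\min\{h(x_1),\psi(x_2)\},\qquad F_2(x)=x_1,$$
where $h(s)=\max\{0,2s-1\}$ and $\psi(s)=\max\{0,1-|4s-1|\}$. Then $\hat F(X)=X$, yet every error-free execution reaches the origin.

To see this, put $g=h+\psi$. Since $h\psi=0$, each nonzero value written has the form $g^m(s)$, where $s$ occurs in the history and $m\to\infty$ with time. An orbit of $g$ visits $1/4$ at most once, because $g(1/4)=g(1)=1$. So eventually $x_2\ne1/4$, and then $x_1<1$. The values of $x_1$ that can still be read eventually have a maximum below 1. Each further epoch applies $h$ to this bound, which therefore reaches 0.

These results characterize iterations, and leave open which *problems* can be solved by a suitably designed iteration. Some methods avoid the sup-norm assumption by storing an entire solution vector at each processor [LMM18], [MIM18]. Also, centralized algorithms can find fixed points of sup-norm contractions with a much better dependence on the modulus than value iteration [CLY24], [SoF26]. The lower bound of [GoG23] concerns first-order methods that run for fewer than $n$ steps. We know of no earlier lower bound for asynchronous algorithms with general auxiliary variables.

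## 3. A LOWER BOUND FOR ALGORITHMS WITH AUXILIARY VARIABLES

Fix a dependency graph and one of the classes $\mathcal M(\rho)$ and $\mathcal E(\rho,\alpha)$. An *algorithm* may be tailored to the graph and to $\rho$ and $\alpha$, and may have any finite number of processors. Processor $p$ has

- a block $y_p\in\mathbb R^{k_p}$;
- a set $R(p)$ of processors whose blocks it reads, which need not respect the dependency graph;
- a set $I(p)$ of components $T_i$ that it may call;
- finitely many rules.

For each state $i$, one entry of one block is designated as the estimate of $J_i^*$. These entries form the *output*. A *rest state* for $T$ is a vector $y$ such that every rule of every $p$, applied to $y$, returns $y_p$.

> **Assumption 3.1: (Admissible Algorithms)**
>
> (a) Each rule makes a bounded number of calls $w\mapsto T_i(w)$ with $i\in I(p)$. The choice of each call and the returned block are semialgebraic functions of the blocks read and of the answers to earlier calls.
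>
> (b) Every operator in the class has a rest state whose output is its fixed point.

Part (a) covers every bounded program made of arithmetic operations, comparisons and branches. It does not require continuity. Part (b) holds whenever the rules are continuous and some execution converges with the correct output. Together they allow momentum, averaging, stored past iterates, finite differences, checksums, and the min and max safeguards of [Ber21].

The *width* of the algorithm is
$$k=\max_p\Big(k_p+\sum_{q\in R(p)}k_q+|I(p)|\Big).$$
It measures how much a single update handles. We place no limit on total memory or total work.

We measure performance by recovery from a small change in the problem. Let $T$ belong to the class with weights $\xi$. A *$\delta$-history* is a finite list of rest states of operators $\tilde T$ in the same class, with the same weights, such that $\sup_J\|\tilde TJ-TJ\|_{\infty,\xi}\le\delta$. Define
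$$E(K)=\sup\frac{\|\text{output}-J^*\|_{\infty,\xi}}{\delta}.\tag{3.1}$$
The supremum is over $\xi$, $T$, $\delta>0$, all executions for $T$ from a $\delta$-history, and all times at which $K$ epochs have elapsed.

**Example 3.1 (Multistep Lookahead).** The algorithm $J_i:=(T^mJ)_i$ has width at most $2d^m$ if every state has at most $d$ inputs. On $\mathcal M(\rho)$, a $\delta$-history lies within $\delta/(1-\rho)$ of $J^*$, so
$$E(K)\le\frac{\rho^{mK}}{1-\rho}.\tag{3.2}$$
Monotonicity is not used here.

**Example 3.2 (Circulating the Whole Vector).** Arrange $n$ processors in a ring, each holding a pair $(J,J')\in\mathbb R^{2n}$. Processor $i$ copies its predecessor's pair and sets $J'_i:=(TJ)_i$. Processor 1 sets $J:=J'$ before doing so, and its $J$ is the output. The width is $4n+1$, and the only rest state has $(J^*,J^*)$ in every block.

On $\mathcal E(\rho,\alpha)$, the vectors in a $\delta$-history have Euclidean error at most $\sqrt n\,\delta/(1-\alpha)$. A first partial trip around the ring at most doubles this error, and each complete trip applies $T$. Hence
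$$E(K)\le\frac{2\sqrt n}{1-\alpha}\,\alpha^{K/n-1}.$$

Our main result shows that neither example can be essentially improved, the first in rate and the second in width.

> **Proposition 3.1: (Sup-Norm Barrier)** Fix one of the two classes. For all sufficiently large $d$, depending only on $\rho$ and $\alpha$, and all $n\ge9d^3$, there is a dependency graph with in-degrees and out-degrees at most $d$ on which the following holds. Every algorithm that satisfies Assumption 3.1 and has width $k\le n/(9d^3)$ obeys, for all $K\ge1$:
>
> (a) $E(K)\ge\frac16$, for the class $\mathcal E(\rho,\alpha)$;
>
> (b) $E(K)\ge\frac16\,\rho^{\,4K(1+2\log_dk)}$, for the class $\mathcal M(\rho)$.
>
> The same bounds hold if every processor always reads the current value of its own block, provided that writes are subject to errors of arbitrarily small size.

### *Discussion of the Result*

Part (a) identifies a threshold at sup-norm Lipschitz constant 1. Below it, width $2d$ gives geometric convergence. Above it, any bound $E(K)\to0$ requires width proportional to $n$, however small the Euclidean modulus may be. Example 3.2 shows that such width suffices.

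In part (b), let $k\ge2d$ and $m=\lfloor\log_d(k/2)\rfloor$. The lower bound is then at least $\frac16\rho^{28mK}$, which matches Eq. (3.2) up to a constant factor in the exponent. It holds for fixed $n$ as $K\to\infty$, and for any pattern of communication. Thus it is not caused by the diameter of the network.

The scope of the result is limited in four ways.

1. The hard operator depends on $K$. Part (a) rules out a uniform error bound, but it does not assert divergence on a single operator.
2. The weights in the proof are very uneven and unknown to the algorithm. If the algorithm commutes with a separate change of units for each $J_i$, rescaling gives the same bounds with $\xi=(1,\dots,1)$.
3. Assumption 3.1(b) excludes counters that run forever, with which one can simulate synchronous computation [Awe85].
4. Rules receive values of the $T_i$, but not exact derivatives or an explicit description of $T$. This covers methods for the abstract model of [Ber21] that only evaluate $H$, since the control sets may be singletons.

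## 4. PROOF OF THE LOWER BOUND

We will construct an execution in which every update sees what appears to be a rest state, although different updates see rest states for different solutions. The difficulty is that auxiliary variables, such as global checksums, might expose the inconsistency. We will choose the weights so that a block of $m$ numbers reveals, up to a small error, only $m$ coordinates of the solution. Expansion of the graph then allows the remaining coordinates to be adjusted so as to pass any small set of tests.

The use of expansion and maximal sets of equations is adapted from proof complexity [BeW01], [AlR03]. The choice of weights uses the degeneration of a subspace to its initial subspace (see [Stu96]). Locally consistent false solutions also underlie the graph cover analysis of message passing in [RuT13].

Throughout this section, $\|\cdot\|$ is the unweighted sup-norm and $N(S)=\bigcup_{i\in S}N(i)$. Set
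$$a=\min\{2,(1+\rho)/2\},\ \ \lambda=1\quad\text{in case (a)},\qquad a=\rho^{3/2},\ \ \lambda=\rho^{-2}\quad\text{in case (b)}.$$
In both cases $a<\rho$, $a\le2$, $\lambda\ge1$ and $a\lambda>1$. Choose $\tau\in(0,1)$ with
$$1+a\tau\le a\lambda(1-\tau).\tag{4.1}$$
We require $d\ge(12/\tau)^2$, and in case (a) also $2a/\sqrt d\le\alpha/2$. For the given width $k\le n/(9d^3)$, let
$$\Lambda=\lambda^{1+2\log_dk}.$$
Both parts of Prop. 3.1 then say that $E(K)\ge\Lambda^{-2K}/6$.

### *The Graph and its Linear Equations*

**Lemma 4.1:** There is a dependency graph with in-degrees and out-degrees at most $d$ such that
$$|N(S)|\ge(d-3)|S|\qquad\text{whenever }|S|\le n/(9d^3).\tag{4.2}$$

**Proof:** Let $N(i)=\{\pi_1(i),\dots,\pi_d(i)\}$ for independent uniform permutations $\pi_l$. For a set $S$ of size $s\le n/(9d^3)$, reveal the $ds$ images one at a time. Each repeats an earlier image with conditional probability at most $2ds/n$. The probability that some such $S$ has at least $3s$ repetitions is at most
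$$\binom ns\binom{ds}{3s}\Big(\frac{2ds}n\Big)^{3s}\le\Big(\frac{8e\,d^6s^2}{n^2}\Big)^s\le3^{-s}.$$
The sum over $s\ge1$ is less than 1. **Q.E.D.**

Fix this graph. Let $A$ be a matrix with $A_{ij}=\pm a/d$ for $j\in N(i)$, and $A_{ij}=0$ otherwise. Then $\|A\|\le a$. In case (b) we take all signs positive.

In case (a) we use the theorem of Marcus, Spielman and Srivastava [MSS15]: a graph of maximum degree $d$ has a signing whose adjacency eigenvalues are all at most $2\sqrt{d-1}$. Applied to the bipartite graph of pairs $(i,j)$ with $j\in N(i)$, it gives signs with $\|A\|_2\le2a/\sqrt d\le\alpha/2$.

In both cases $I-A$ is invertible, so the functionals $r_i(\zeta)=\zeta_i-(A\zeta)_i$ are linearly independent. Write
$$V_S=\{\zeta\in\mathbb R^n\mid r_i(\zeta)=0\text{ for all }i\in S\}.$$
Call a set $D$ of states *free outside* a set $U$ if
$$|N(D')\setminus(U\cup D')|>(d-6)|D'|\qquad\text{for all nonempty }D'\subset D.$$

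**Lemma 4.2:** Let $D$ be free outside $U$, with $|D|\le k$. For every $\zeta$ there is a $\zeta'\in V_D$ that agrees with $\zeta$ on $U$ and satisfies $\|\zeta'\|\le\Lambda\|\zeta\|$.

**Proof:** We show by induction on $|D|$ that the factor $\lambda^{1+2\log_d|D|}$ suffices for nonempty $D$. For empty $D$ the factor is 1.

Call $j\in N(D)\setminus(U\cup D)$ *private* if it is an input of exactly one member of $D$. There are at most $d|D|$ pairs $(i,j)$ with $i\in D$ and $j\in N(i)$. Hence the number of private inputs exceeds $2(d-6)|D|-d|D|=(d-12)|D|$. Let $D_1$ consist of the members of $D$ with fewer than $(1-\tau)d$ private inputs. Then
$$|D_1|<\frac{12|D|}{\tau d}\le\frac{|D|}{\sqrt d}.$$
By induction we first satisfy the equations of $D_1$, keeping $U$ fixed. The resulting vector has norm $\mu\le\lambda^{2\log_d|D|}\|\zeta\|$.

For $i\in D\setminus D_1$, the terms of $r_i$ that do not involve its private inputs sum to at most $(1+a\tau)\mu$ in absolute value. By Eq. (4.1), we can cancel them by giving those private inputs values of magnitude at most $\lambda\mu$. These changes affect neither $U$ nor any other equation of $D$, so they can be made simultaneously for all such $i$. **Q.E.D.**

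### *What a Block Can Reveal*

Call a matrix $L$ *$M$-separated* if, for every set of its rows, any two nonzero maximal minors on those rows with different column sets differ in absolute value by a factor of at least $M$.

**Lemma 4.3:** For every $\epsilon>0$ there is an $M>1$ with the following property. For each $M$-separated $m\times n$ matrix $L$ with $m\le k$, there is a set $S$ with $|S|\le m$ such that, whenever $S'\supset S$, $|S'|\le k$ and $\zeta\in V_S$, some $\zeta'\in V_{S'}$ satisfies
$$L\zeta'=L\zeta,\qquad\|\zeta'\|\le(1+\epsilon)\Lambda\|\zeta\|.\tag{4.3}$$

**Proof:** Otherwise there is a sequence of counterexamples $L^\nu$, with a common $m$, whose separation tends to infinity. We pass to subsequences freely.

We first show that for each $S$ the subspaces $V_S\cap\ker L^\nu$ converge to a subspace of the form
$$W(S)=\{\zeta\in V_S\mid\zeta_j=0\text{ for all }j\in Q(S)\},\qquad|Q(S)|\le m.$$
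Choose rows of $L^\nu$ that form a basis of its row space modulo the span of the $r_i$, $i\in S$. We may assume that their indices do not depend on $\nu$. Their exterior product with $r_S=\bigwedge_{i\in S}r_i$ is the nonzero vector
$$\sum_Q\det(L_Q^\nu)\;e_Q\wedge r_S,$$
where $L_Q^\nu$ is the square submatrix with these rows and column set $Q$, and $e_Q$ is the product of the corresponding coordinate functionals.

Among the nonzero terms, take the one whose determinant is largest in absolute value. We may assume that it belongs to a fixed set $Q(S)$. By separation, the sum divided by that determinant tends to $e_{Q(S)}\wedge r_S$. So the corresponding spaces of functionals converge, and so do their annihilators.

Let $\Gamma(S)$ be the set of coordinates that vanish on $W(S)$. Then $Q(S)\subset\Gamma(S)$, and counting dimensions gives $|\Gamma(S)|\le|S|+m$. Also $\Gamma(S)$ increases with $S$, because inclusions between subspaces pass to the limit.

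Call $S$ *tight* if $|S|\le k$ and
$$|N(S)\setminus(\Gamma(S)\cup S)|\le(d-6)|S|.$$
The empty set is tight. Fix a maximal tight set $S$. By Eq. (4.2),
$$(d-3)|S|-(2|S|+m)\le(d-6)|S|,$$
so $|S|\le m$.

Put $U=\Gamma(S)\cup S\cup N(S)$, and let $S'\supset S$ with $|S'|\le k$. For nonempty $D\subset S'\setminus S$,$$N(S\cup D)\setminus\big(\Gamma(S\cup D)\cup S\cup D\big)\ \subset\ \big[N(S)\setminus(\Gamma(S)\cup S)\big]\cup\big[N(D)\setminus(U\cup D)\big].$$
Since $S$ is tight and $S\cup D$ is not, the last bracket has more than $(d-6)|D|$ elements. Thus $S'\setminus S$ is free outside $U$.

Given $\zeta\in V_S$, Lemma 4.2 provides $\hat\zeta\in V_{S'\setminus S}$ that agrees with $\zeta$ on $U$ and has $\|\hat\zeta\|\le\Lambda\|\zeta\|$. By the definition of $U$, we have $\hat\zeta\in V_{S'}$ and $\zeta-\hat\zeta\in W(S)$. In particular, $V_S=V_{S'}+W(S)$.

Choose a subspace $C\subset V_{S'}$ complementary to $W(S)$ in $V_S$. For large $\nu$ it is also complementary to $V_S\cap\ker L^\nu$. The associated projections $P^\nu$ onto $C$ converge to a projection that vanishes on $W(S)$. Hence, for all large $\nu$, the vector
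$$\zeta'=\hat\zeta+P^\nu(\zeta-\hat\zeta)$$
satisfies Eq. (4.3) with $L=L^\nu$, uniformly in $\zeta$. There are finitely many sets $S'$, so this is a contradiction. **Q.E.D.**

### *A Family of Rest States*

At a rest state, a rule may call $T_i$ at points other than the solution. The next lemma produces rest states for which those calls carry no information about the operator near the solution.

**Lemma 4.4:** Let Assumption 3.1 hold, let $\Xi$ be a finite set of weight vectors, and let $\sigma>0$ be sufficiently small. There exist a smooth operator $b$ with fixed point $z^0$, a number $r>0$, and a $C^1$ mapping $z\mapsto y(z)$ on a neighborhood of $z^0$, such that:

(1) For each $\xi\in\Xi$, $b$ has Lipschitz constant at most $\sigma$ in both weighted norms. Moreover, $\partial b_i/\partial J_j>0$ everywhere for $j\in N(i)$.

(2) The output of $y(z)$ is $z$.

(3) Let $T$ be any operator with $T_i(w)=b_i(w)$ whenever $\|w-z^0_{N(i)}\|\ge r$. If $(Tz)_i=z_i$ for all $i\in I(p)$, then every rule of $p$, applied to $y(z)$ with operator $T$, returns $y_p(z)$.

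**Proof:** Let $\ell\ge1$ bound the total number of calls made by all the rules together. Let $s(w)$ have components $w_j/\sqrt{1+w_j^2}$, and consider the operators
$$b_i^\theta(w)=P_i^\theta(s(w)),$$
where $\theta$ is the vector of coefficients of polynomials $P_i^\theta$ of degree at most $\ell$. Restrict $\theta$ to a small open ball around the point where each $P_i^\theta$ is a small positive multiple of the sum of its arguments. Then every $b^\theta$ satisfies (1) and belongs to the class. Its fixed point $z(\theta)$ is smooth in $\theta$.

The set of pairs $(\theta,y)$ such that $y$ is a rest state for $b^\theta$ with output $z(\theta)$ is semialgebraic and has nonempty sections. A semialgebraic set with nonempty sections admits a semialgebraic selection, and a semialgebraic mapping is $C^1$ on a dense open set [Dri98]. So on a smaller ball we can select such a rest state $\tilde y(\theta)$ with the following properties. It is $C^1$ in $\theta$, the number and indices of the calls made at it are constant, and their arguments are $C^1$ in $\theta$.

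For each $i$, list $z(\theta)_{N(i)}$ and the arguments of all calls to component $i$. Choose $\theta_0$ to maximize the number of unequal pairs within these lists. By continuity, the pattern of equalities is constant near $\theta_0$. Let $(i_l,w_l(\theta))$ enumerate the distinct calls whose argument differs from $z(\theta)_{N(i_l)}$.

Put $b=b^{\theta_0}$ and $z^0=z(\theta_0)$, and define
$$\Psi(\theta)=\Big(z(\theta),\ \big((b^\theta_{i_l}-b_{i_l})(w_l(\theta))\big)_l\Big).$$
Since $b^\theta$ is linear in $\theta$, the derivative of $\Psi$ at $\theta_0$ in the direction $\theta'$ is
$$\Big((I-Db(z^0))^{-1}b^{\theta'}(z^0),\ \big(b^{\theta'}_{i_l}(w_l(\theta_0))\big)_l\Big).$$
This linear map is onto, because $s$ is injective and polynomials of degree $\ell$ interpolate arbitrary values at $\ell+1$ distinct points. Therefore there is a $C^1$ mapping $\theta(z)$ with $\theta(z^0)=\theta_0$ and $\Psi(\theta(z))=(z,0)$.

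Set $y(z)=\tilde y(\theta(z))$. Choose $r>0$ and the neighborhood of $z^0$ so that every $w_l(\theta(z))$ is at distance at least $r$ from $z^0_{N(i_l)}$. Under $b^{\theta(z)}$, each call to a component $i$ made at $y(z)$ is of one of two kinds. Either it is at $z_{N(i)}$ and has answer $z_i$, or it is at distance at least $r$ from $z^0_{N(i)}$ and has the answer given by $b_i$.

Under the hypotheses of (3), $T$ gives the same answers to $p$. By induction on the calls, each rule of $p$ makes the same calls and returns the same block. **Q.E.D.**

### *Proof of Proposition 3.1*

Fix the algorithm and $K$. Put $G=2K-1$, choose $\epsilon>0$ with $(1+2\epsilon)^G\le2$, and take $M$ from Lemma 4.3.

**Step 1: Candidate weights.** Consider the quadruples consisting of a processor, a set of rows of its block, and two different sets of columns of that same size. Let $\bar u$ exceed their number, and let $\Xi$ consist of the vectors
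$$\xi_j=M^{u2^j},\qquad u=1,\dots,\bar u.$$
Given any $k_p\times n$ matrices $\tilde L_p$, some $\xi\in\Xi$ makes all the matrices $\tilde L_p\,\mathrm{diag}(\xi)$ $M$-separated. Indeed, the ratio of two nonzero minors in a quadruple is a geometric sequence in $u$, whose ratio is at least $M^2$ or at most $M^{-2}$. Its absolute value lies in $(1/M,M)$ for at most one $u$.

Apply Lemma 4.4 to $\Xi$, with $\sigma\le\min\{(\rho-a)/3,\ a/d\}$, and with $\sigma\le\alpha/6$ in case (a). Choose $\bar z$ near $z^0$ such that the rank of $Dy_p(z)\,\mathrm{diag}(\xi)$ on $V_S$ is constant for $z$ near $\bar z$, for all $p$, $S$ and $\xi\in\Xi$. Such points are dense, since these finitely many ranks are lower semicontinuous. Then choose $\xi\in\Xi$ so that all the matrices
$$L_p=Dy_p(\bar z)\,\mathrm{diag}(\xi)$$
are $M$-separated.

From now on we express operators in the coordinates $\zeta$ given by $J=\bar z+\mathrm{diag}(\xi)\zeta$, in which the weighted norms become unweighted. We write $Y(\zeta)=y(\bar z+\mathrm{diag}(\xi)\zeta)$.

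**Step 2: The hard operator.** Let $\chi_i$ be a smooth $[0,1]$-valued function of $J_{N(i)}$ that equals 1 within distance $r/2$ of $z^0_{N(i)}$ and vanishes at distance $r$ or more. For $\delta>0$, let $c$ act on each coordinate by a smooth, nondecreasing, 1-Lipschitz function that is the identity on $[-\delta,\delta]$ and is bounded by $2\delta$. For $\|v\|\le3\delta$, define the operator $T[v]$ by
$$T[v]_i(\zeta)=b_i(\zeta)+\chi_i(\zeta)h_i(\zeta),\qquad h(\zeta)=Ac(\zeta)-b(c(\zeta))+v.$$
It respects the dependency graph and agrees with $b$ where Lemma 4.4(3) requires. Moreover, $\sup_\zeta\|h(\zeta)\|\to0$ as $\bar z\to z^0$ and $\delta\to0$, uniformly in $v$ and $\xi\in\Xi$. The derivatives of the $\chi_i$ stay bounded in this limit.

Take $\bar z$ close enough to $z^0$ and $\delta$ small enough. In either norm, $b$ has Lipschitz constant at most $\sigma$, and $h$ has Lipschitz constant at most $\sigma$ plus the corresponding norm of $A$. Variation of the $\chi_i$ adds at most $\sigma$. Hence $T[v]$ has Lipschitz constant at most $a+3\sigma\le\rho$ in the sup-norm. In case (a) it has Lipschitz constant at most $\alpha/2+3\sigma\le\alpha$ in the Euclidean norm.

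In case (b), for $j\in N(i)$,
$$\partial_jT[v]_i=\partial_jb_i(\zeta)+\chi_i\,\big(a/d-\partial_jb_i(c(\zeta))\big)c'(\zeta_j)+h_i\,\partial_j\chi_i.$$
The middle term is nonnegative because $\sigma\le a/d$. The first term is positive, and is bounded away from zero on the compact support of $\chi_i$. So it dominates the last term, and $T[v]$ is monotone. In both cases, therefore, $T[v]$ belongs to the class with weights $\xi$.

On the cube $\|\zeta\|\le\delta$ we have $T[v](\zeta)=A\zeta+v$. Our hard operator is $T=T[0]$, whose fixed point is $\zeta=0$. For $\|\zeta\|\le\delta$, Lemma 4.4(3) gives two facts.

- **(F1)** $Y(\zeta)$ is a rest state of $T[\zeta-A\zeta]$. Here $\|\zeta-A\zeta\|\le3\delta$, so this operator is uniformly within $3\delta$ of $T$.
- **(F2)** If $\zeta\in V_{I(p)}$, then every rule of $p$, applied to $Y(\zeta)$ with operator $T$, returns $Y_p(\zeta)$.

**Step 3: Preserving a block exactly.** Let $S_p$ be the set given by Lemma 4.3 for $L_p$, and put
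$$S_p'=S_p\cup I(p)\cup\bigcup_{q\in R(p)}S_q.$$
Since $|S_q|\le k_q$, the definition of width gives $|S'_p|\le k$. We claim that if $\delta$ is small enough, then for each $\zeta\in V_{S_p}$ with $\|\zeta\|\le\delta$ there is a $\zeta''\in V_{S'_p}$ with
$$Y_p(\zeta'')=Y_p(\zeta),\qquad\|\zeta''\|\le(1+2\epsilon)\Lambda\|\zeta\|.\tag{4.4}$$

The restriction of $Y_p$ to $V_{S_p}$ has constant rank near 0. By the constant rank theorem, it is locally a function of a subvector $\tilde Y$ of its components whose differentials are independent on $V_{S_p}$. Lemma 4.3 shows that $L_pV_{S'_p}=L_pV_{S_p}$. Thus $D\tilde Y(0)$ is invertible on some subspace $C\subset V_{S'_p}$.

By the implicit function theorem, for small $\zeta\in V_{S_p}$ and $\zeta'\in V_{S'_p}$, the equation $\tilde Y(\zeta'+e)=\tilde Y(\zeta)$ has a solution $e\in C$ with
$$e=\big(D\tilde Y(0)|_C\big)^{-1}D\tilde Y(0)(\zeta-\zeta')+o(\|\zeta\|+\|\zeta'\|).$$
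For the $\zeta'$ of Eq. (4.3) the linear term vanishes. So $\zeta''=\zeta'+e$ satisfies Eq. (4.4) when $\delta$ is small. Since $Y$ does not depend on $\delta$, we may now fix $\delta$.

**Step 4: The execution.** For $g=0,\dots,G$ define
$$\delta_g=\frac{\delta}{((1+2\epsilon)\Lambda)^g},\qquad B_p^g=\{Y_p(\zeta)\mid\zeta\in V_{S_p},\ \|\zeta\|\le\delta_g\}.$$
Every value in $B_p^{g+1}$ is returned by every rule of $p$ on suitable inputs from the sets $B_q^g$, $q\in R(p)$. Indeed, take $\zeta''$ from Eq. (4.4). It lies in $V_{S_q}$ for each $q\in R(p)$, so $Y_q(\zeta'')\in B^g_q$. It also lies in $V_{I(p)}$, so (F2) applies.

Let $p^*$ hold the estimate of $J_1^*$. By Eq. (4.2), for each nonempty $D\subset S_{p^*}$,
$$|N(D)\setminus(\{1\}\cup D)|\ge(d-5)|D|.$$
So $S_{p^*}$ is free outside $\{1\}$. Applying Lemma 4.2 to a multiple of the first coordinate vector, we obtain $\zeta^*\in V_{S_{p^*}}$ with $\|\zeta^*\|\le\delta_G$ and $\zeta_1^*=\delta_G/\Lambda$.

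We now construct finite lists of values in $B_p^g$, working backward from $g=G$. Every list contains $Y_p(0)$, and the list for $p^*$ at level $G$ ends with $Y_{p^*}(\zeta^*)$. The lists at level $g$ contain all inputs needed to produce the lists at level $g+1$.

For the history, take the states $Y(\zeta)$ that supply the values at level 0, followed by $Y(0)$. By (F1) this is a $3\delta$-history. In generation $g=1,\dots,G$, each processor writes the values in its level $g$ list, applying all of its rules for each value and reading only values of generation $g-1$. Afterward, continue cyclically without delays.

This execution is totally asynchronous. Taking $s_m$ and $t_m$ to be the ends of generations $2m-1$ and $2m$, we see that $K$ epochs have elapsed at the end of generation $G$. By Lemma 4.4(2), the weighted output error at that time is at least
$$\zeta_1^*=\frac{\delta_G}{\Lambda}\ge\frac{\delta}{2\Lambda^{2K}}.$$
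Dividing by $3\delta$ gives $E(K)\ge\Lambda^{-2K}/6$. This proves (a) and (b).

Finally, suppose that each processor must read its current own block, and that writes may have errors of size at most $\omega$, for any $\omega>0$. The set $B_p^g$ is the continuous image of a convex set containing 0. So we can enlarge each list to a chain in $B_p^g$ with steps of size at most $\omega$. The chain starts at $Y_p(0)$ and returns there, except that the last chain of $p^*$ stops at its target. We do this at each level before constructing the preceding level, so all lists remain finite.

When $p$ holds a value $Y_p(\zeta)$ on its chain, give it the inputs from $Y(\zeta'')$. By Eq. (4.4) these agree with its current block. Each rule returns that block, and the write error moves it to the next point of the chain. The same bound follows. **Q.E.D.**

## 5. CONCLUSIONS AND EXTENSIONS

We have shown two senses in which the sup-norm structure used in [Ber21] is necessary. A continuous iteration on a compact box that converges asynchronously in the presence of vanishing errors contracts toward its fixed point in the sup-norm, after a change of scale in each coordinate. More significantly, auxiliary variables cannot supply this structure when the problem lacks it. For semialgebraic black-box algorithms with rest states and weight-independent guarantees, the sup-norm Lipschitz constant of the problem governs both whether a distributed error bound exists and how fast it can decay.

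The graph matters in part (a) of Prop. 3.1. If at most $\beta(m)$ states can be reached from any state by following $m$ input arcs, then on $\mathcal E(\rho,\alpha)$ the operator $T^m$ has sup-norm modulus at most $\alpha^m\sqrt{\beta(m)}$. On grids of fixed dimension, lookahead therefore converges with width independent of $n$. It would be interesting to characterize the graph families on which bounded width suffices.

We have not settled the boundary case $\rho=1$. Nor do we know whether the lower bounds hold for arbitrary admissible algorithms when the weights are known, as they are in discounted Markov games, or when exact derivatives are available.
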